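# Minimax three-dimensional sparse seismic deconvolution of well-separated horizontal and curved layers

Claude

*Autonomous unpublished manuscript*

**Keywords:** Seismic inversion; Sparse reflectivity; Earth Q model; Moveout; Minimax estimation

## Abstract

We study the recovery of a sparse reflectivity from $N$ seismic traces. The pulse is known but varies with depth, the reflectors are sufficiently separated, and the noise in each trace has mean energy at most $S_w^2$. For horizontal layers on the sampling grid and noise uncorrelated across traces, we determine the minimax mean squared error within an absolute constant. For smooth, decaying, nondegenerate pulse families it has order $MS_w^2/N$, where $M$ is the number of samples per pulse width. These families include the earth Q model with bounded attenuation and sufficiently fine sampling. The bound of Pereg, Cohen and Vassiliou has order $LM^4S_w^2/N$ for a reflectivity of length $L$.

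For the same families, we then let each layer follow its own unknown polynomial surface of fixed degree, with constant amplitude, dip at most one pulse width per trace, and moveout at most $D$ pulse widths. If the noise is centered and independent across traces, and $D$ exceeds neither the record length nor the array width, the unknown geometry multiplies the minimax error in amplitudes and positions by a factor of order exactly $\log(2+D)$. The rates do not depend on the number of layers or on their amplitudes. An iteration of dynamic programs attains them, up to a chosen tolerance and an explicit discretization term.

## 1. Introduction

A seismic trace is a noisy sum of pulses reflected at the boundaries between subsurface layers. Absorption and dispersion change the pulse as it travels. Neighboring traces see the same boundaries, so processing them together should reduce the error. We determine how large this reduction can be.

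Pereg, Cohen and Vassiliou [1, Theorem 1] treat $N$ traces with identical reflectivity. For an $\ell_1$ program, they state a bound on the mean squared error of order $LM^4S_w^2/N$. Here $L$ is the length of the reflectivity, and $M=F_s\sigma$ is the sampling rate times the pulse width. Their argument uses dual certificates, as in [2–4], where noise is amplified by the square of the super-resolution factor. Later certificate bounds cover nonuniform sampling [5] and kernels that are not translation invariant [6]. Their general stability estimates grow with the number of spikes and locate a spike to within the square root of the noise level. Linear dependence on the noise is known when the noise is small [7].

For Fourier data, the minimax amplification is known for clustered sources, and it is linear in the super-resolution factor for isolated ones [8,9]. Recent nonconvex guarantees include Gradient-MUSIC for Fourier data [10] and a local analysis of variable projection for multiple snapshots [11]. Butucea et al. [12] bound the prediction error for many signals that share their spike locations. In the seismic setting, [13] gives conditions for support recovery by thresholding.

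Dipping and curved events are commonly processed with sparse Radon transforms [14]. Sources moving at constant velocity pose a related problem, for which stability under bounded noise is proved in [15,16]. We know of no previous result giving the optimal gain from $N$ noisy traces when there are arbitrarily many layers, each of unknown shape.

We prove two results for sufficiently separated layers. Theorem 1 gives the minimax error for horizontal layers at every depth, under the noise model of [1]. For the kernels of [1] it removes a factor $LM^3$ from the bound. Theorem 2 treats layers of constant amplitude along unknown polynomial surfaces of bounded dip, for smooth pulse families and independent centered noise. It shows that the gain $N$ becomes $N/\log(2+D)$, where $D$ is the moveout, and that the logarithm is necessary. Neither result needs a minimum amplitude, small noise, or more than two moments. We use a different estimator from [1], because the error of the program in [1] need not tend to zero as $N$ grows (Section 3.1).

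Our estimator and its convergence proof adapt Blumensath's iterative projection method [17]. His theorem needs a near isometry in the Euclidean norm, which fails on fine grids. We replace that norm by a truncated Gram form. This relies on the near orthogonality of distant clusters of pulses, an idea used for Vandermonde matrices in [18]. Projection onto separated supports appears in [19], and dynamic programming for seismic deconvolution in [20].

Section 2 sets up the model. Section 3 gives the method and the error bounds, and Section 4 concludes. The proofs are in the appendices.

## 2. Signal model

### 2.1. Reflectivity model

Time is measured in units of the pulse width $\sigma$, so samples are taken at $k/M$, with $M\ge1$. Reflection times lie in a compact interval $I$. The grid $\mathcal T=I\cap M^{-1}\mathbb Z$ has $L\ge2$ points. A unit reflector at time $t$ produces a known nonzero sampled pulse $g_t\in\ell_2(\mathbb Z)$.

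Traces are indexed by $i\in\{1,\dots,N_1\}\times\{1,\dots,N_2\}$, where $N_1\ge N_2$ and $N=N_1N_2$. A *horizon* $h$ assigns a time $h(i)$ to each trace. Given a separation constant $\nu>0$, write $h\prec h'$ if $h'(i)-h(i)\ge\nu$ for every $i$.

A *model* $x$ is a finite, possibly empty, list of layers $(c_m,h_m)$ with real $c_m\ne0$ and $h_1\prec h_2\prec\cdots$. We identify it with the vector, indexed by horizons, whose entry at $h_m$ is $c_m$. The data are

$$y_i=\sum_m c_m g_{h_m(i)}+w_i,\qquad E\|w_i\|^2\le S_w^2. \tag{1}$$

We abbreviate (1) as $Y=\Phi x+W$, and use the inner product $\langle Y,Y'\rangle_N=N^{-1}\sum_i\langle y_i,y_i'\rangle$ with norm $\|\cdot\|_N$. For constant horizons on the grid, $x$ is an ordinary reflectivity $(x[t])_{t\in\mathcal T}$. Then $y_i=Gx+w_i$, where $G$ has columns $g_t$.

We consider two kinds of pulses. Put $\rho(\tau)=1/(1+\tau^2)$.

**Definition 1.** The pulses are *weakly admissible* if $g_t[k]=\varphi_t(k/M-t)$ for $t\in\mathcal T$, where every $\varphi_t$ is even and

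$$|\varphi_t|\le C_0\rho,\qquad |\varphi_t'|\le C_1\rho,\qquad \varphi_t(0)\ge\gamma_0>0.$$

The dependence on $t$ is otherwise arbitrary. Every set of admissible kernels in the sense of [1] satisfies this definition.

**Definition 2.** The pulses are *regular*, with constants $B,\kappa>0$, if $u(t)=M^{-1/2}g_t$ is a $C^2$ map from $I$ to $\ell_2(\mathbb Z)$ and, for all $s,t\in I$ and $a,b\in\mathbb R$,

$$|\langle u^{(k)}(s),u^{(l)}(t)\rangle|\le B\rho(s-t),\qquad 0\le k,l\le2, \tag{2}$$

$$\|au(s)-bu(t)\|^2\ge\kappa\mu^2,\qquad \mu^2:=(a-b)^2+(a^2+b^2)\min\{1,(s-t)^2\}. \tag{3}$$

### 2.2. Earth Q model

In our units the Ricker wavelet has spectrum $S(\omega)=4\sqrt\pi\,\omega^2e^{-\omega^2}$. The pulses of the earth Q model [1, Section 2.2] are $g_t[k]=f(k/M,t)$, where

$$f(\tau,t)=\frac1\pi\operatorname{Re}\int_0^\infty S(\omega)\exp\Big(j\omega\tau-t\Big(j+\frac1{2Q}\Big)\omega^{1-\gamma}\Big)d\omega,\qquad \gamma=\frac2\pi\arctan\frac1{2Q}. \tag{4}$$

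These pulses need not be even about $t$, so Definition 1 does not cover them. We show below that Definition 2 does.

Two quantities govern recovery. The first is the distance from a pulse to the multiples of its competitors,

$$d_t=\min_{s\in\mathcal T\setminus\{t\}}\ \min_{\lambda\in\mathbb R}\|g_t-\lambda g_s\|,\qquad t\in\mathcal T. \tag{5}$$

The second is a constant $\Lambda$ such that, whenever $s\le t<s'\le t'$,

$$|\langle v,v'\rangle|\le\frac{\Lambda\|v\|\|v'\|}{(s'-t)^2}\quad\text{for all } v\in\operatorname{span}(g_s,g_t),\ v'\in\operatorname{span}(g_{s'},g_{t'}). \tag{6}$$

**Proposition 1.**

(a) *Weakly admissible pulses satisfy (6) on $\mathcal T$ with $\Lambda=CM^2$, and $d_t^2\ge c/M$. Here $C,c>0$ depend only on $C_0,C_1,\gamma_0$.*

(b) *Regular pulses satisfy (6) on $I$ with $\Lambda=2B/\kappa$, and $\kappa/M\le d_t^2\le B/M$.*

(c) *The following pulses are regular for all $M\ge M_0$:*

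- *$g_t[k]=\varphi(k/M-t)$, where $\varphi\ne0$ is even and $C^2$, and $\varphi,\varphi',\varphi''$ are $O(\rho)$;*
- *the pulses (4), when $Q\ge1$ and $I\subset[0,TQ]$.*

*The constants $M_0,B,\kappa$ depend only on $\varphi$ in the first case and only on $T$ in the second.*

**Proof.** See Appendix C. □

## 3. Seismic 3D recovery

Fix a finite set $H$ of candidate horizons and a tolerance $\eta>0$. Define the truncated Gram matrix

$$\Gamma(h,h')=\frac1N\sum_i\langle g_{h(i)},g_{h'(i)}\rangle\,\mathbf 1\{|h(i)-h'(i)|<\nu/2\}.$$

Start from $z_0=0$. Given $z_k$, perform the following steps.

1. Compute the vector $b=\Gamma z_k+\frac9{10}\Phi^*(Y-\Phi z_k)$, indexed by $H$. The adjoint refers to $\langle\cdot,\cdot\rangle_N$.
2. Find a chain $h_1\prec h_2\prec\cdots$ in $H$ that maximizes $\sum_m b(h_m)^2/\Gamma(h_m,h_m)$, breaking ties by a fixed rule.
3. Let $z_{k+1}$ have amplitude $b(h_m)/\Gamma(h_m,h_m)$ on $h_m$ and zero elsewhere.

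The estimate is $\hat x=z_k$ for the first $k\ge0$ with $2^k\eta^2\ge5\|Y\|_N^2$.

Step 2 is a dynamic program. The best chain ending at $h$ consists of $h$ and the best chain, if any, ending at a predecessor of $h$. Once $\Gamma$ and $\prec$ are tabulated, an iteration takes $O(|H|^2)$ scalar operations and $O(N|H|)$ operations on traces. The method does not use the noise level or the number of layers.

### 3.1. Recovery-error bound for horizontal layers

**Theorem 1.** *Suppose that (6) holds on $\mathcal T$ and $\nu\ge11\sqrt\Lambda$. Let $x$ be a $\nu$-separated reflectivity on $\mathcal T$, common to all $N$ traces. Assume $E\|w_i\|^2\le S_w^2$ and $E\langle w_i,w_{i'}\rangle=0$ for $i\ne i'$. If $H$ is the set of constant horizons on $\mathcal T$, then*

$$E\sum_{t\in\mathcal T}d_t^2\,(\hat x[t]-x[t])^2\le\frac{18S_w^2}{N}+\eta^2. \tag{7}$$

*Conversely, for each $t$ with $d_t>0$ there is i.i.d. centered Gaussian noise, with $E\|w_i\|^2=S_w^2$, under which every estimator $\tilde x$ satisfies*

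$$E\,d_t^2\,(\tilde x[t]-x[t])^2\ge\frac{S_w^2}{8N} \tag{8}$$

*for some $x$ with at most one spike.*

**Proof.** See Appendix A. □

Thus the minimax value of $E\|\tilde x-x\|_2^2$ lies between $1/8$ and $18$ times $S_w^2/(N\min_td_t^2)$. The weights $d_t$ also show how accuracy changes with depth.

For the time-variant kernels of [1], Proposition 1(a) gives

$$E\|\hat x-x\|_2^2\le CM\Big(\frac{S_w^2}{N}+\eta^2\Big)\qquad\text{when }\nu\ge CM.$$

The bound in [1, Eq. (16)] is at least $64LM^4S_w^2/(\beta^2N)$, where $\beta$ is the concavity constant of the kernels. Our separation requirement is also of smaller order than the one in that proof. The estimates there make the denominator of [1, Eq. (33)] positive only when $\nu$ exceeds a multiple of $L^{1/4}M$.

For regular pulses, including the time-invariant and Q-model pulses of Proposition 1(c), the separation $\nu\ge16\sqrt{B/\kappa}$ suffices. Then

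$$\frac{MS_w^2}{8BN}\le\inf_{\tilde x}\ \sup_{x,\ \text{noise}}E\|\tilde x-x\|_2^2\le\frac{18MS_w^2}{\kappa N}.$$

Since $\|g_t\|^2$ has order $M$, the root mean squared error has the order of $M$ times the relative noise level $S_w/(\sqrt N\|g_t\|)$.

**Remark.** The program in [1, Eq. (15)] minimizes $\|x'\|_1$ subject to $\sum_i\|y_i-Gx'\|\le NS_w$. It cannot satisfy a bound that tends to zero with $N$.

To see this, take i.i.d. centered Gaussian noise with $E\|w_i\|^2=S_w^2>0$, so that $E\|w_1\|<S_w$. Choose a single spike $x$ with $0<\|Gx\|<S_w-E\|w_1\|$. By the law of large numbers, $x'=0$ is feasible, and hence is the solution, with probability tending to one. The lower limit of the mean squared error is therefore at least $\|x\|_2^2$. So [1, Theorem 1] fails as stated, and its estimator has to be modified.

### 3.2. Recovery-error bound for dipping and curved layers

Let $\Omega=[\frac12,N_1+\frac12]\times[\frac12,N_2+\frac12]$, so that each trace is the center of a unit cell. Write $\|\cdot\|_\infty$ for the supremum over $\Omega$. Fix an integer $q\ge1$. Let $V$ be the space of polynomials of degree at most $\min(q,N_k-1)$ in the $k$th variable, for $k=1,2$. We allow the horizons in the convex set

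$$\mathcal A=\Big\{h\in V:\ h(\Omega)\subset I,\ \ \|\partial_1h\|_\infty\le1,\ \ \|\partial_2h\|_\infty\le1,\ \ \max_\Omega h-\min_\Omega h\le D\Big\}.$$

Different layers may have different shapes, and reflection times need not lie on the grid. The error is measured layer by layer:

$$\mathcal E(x',x)=\min\Big\{\sum_{\text{pairs}}\big[(c-c')^2+(c^2+c'^2)\|h-h'\|_\infty^2\big]+\sum_{\text{unpaired}}c^2\Big\}. \tag{9}$$

The minimum is over partial one-to-one pairings of layers $(c,h)$ of $x$ with layers $(c',h')$ of $x'$. The last sum runs over the unpaired layers of both models. Hence $\mathcal E$ accounts for amplitude errors, displacement anywhere in the survey, missed layers and false layers.

**Theorem 2.** *Let the pulses be regular. There are constants $\nu_0$ and $C$, depending only on $q,B,\kappa$, such that the following holds for $\nu\ge\nu_0$.*

(i) *Let $x$ be a model with horizons in $\mathcal A$. Let the $w_i$ be independent and centered, with $E\|w_i\|^2\le S_w^2$. For a finite set $H\subset\mathcal A$, let $\delta$ be the minimum of $\|\Phi(x-x^\circ)\|_N$ over models $x^\circ$ with horizons in $H$. Then*

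$$E\,\mathcal E(\hat x,x)\le\frac CM\Big(\frac{S_w^2\log(2+D)}{N}+\delta^2+\eta^2\Big). \tag{10}$$

*The bound holds without $\delta^2$ for any estimator that minimizes $\|Y-\Phi x'\|_N^2$, to within $\eta^2$, over all models $x'$ with horizons in $\mathcal A$.*

(ii) *Let $0\le D\le\min(N_1,|I|)$. There are independent centered Gaussian $w_i$, with $E\|w_i\|^2\le S_w^2$, under which every estimator $\tilde x$ satisfies*

$$E\,\mathcal E(\tilde x,x)\ge c(\nu,B)\,\frac{S_w^2\log(2+D)}{MN} \tag{11}$$

*for some model $x$ with planar horizons in $\mathcal A$. Here $c(\nu,B)>0$.*

**Proof.** See Appendix B. □

For fixed $\nu,q,B,\kappa$, the two bounds match. With bounded moveout, the full gain $N$ survives although the shapes are unknown. With moveout comparable to the array width, the best possible gain has order $N/\log N$.

The constant in (10) does not depend on $H$, and $\delta=0$ when $H$ contains the true horizons. More generally, suppose that $H$ is an $\epsilon$-net of $\mathcal A$, with $\epsilon\le1$, and that the true layers are $(\nu+2\epsilon)$-separated. Then (2) and Lemma 1 below give $\delta^2\le\frac{10}9BM\epsilon^2\sum_mc_m^2$. For fixed $q$, such nets exist with size polynomial in $1+|I|/\epsilon$.

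If the true and candidate horizons take grid values at the traces, (10) also controls the reflectivity $x_i$ of every trace:

$$\max_i\|\hat x_i-x_i\|_2^2\le2M^2\mathcal E(\hat x,x).$$

Indeed, $\hat x_i-x_i$ is a sum of one vector for each term of (9). The squared norm of that vector is at most $M^2$ times the term, and each grid point lies in the support of at most two of the vectors.

## 4. Conclusions

For well-separated horizontal layers we have found the minimax recovery error within an absolute constant. For regular pulses and independent centered noise, unknown polynomial layer shapes of bounded dip cost a logarithm of the moveout. One algorithm attains both rates, up to its tolerance and discretization terms.

The results are theoretical, and we report no experiments. Our separation constants are larger than those known for particular kernels [5], and the value of $\nu_0$ obtained for Theorem 2 is far too large for practical use. The lower bounds use colored noise, so smaller errors may be possible when the noise is known to be white. Faults, crossing horizons and laterally varying amplitudes remain to be treated.

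## Appendix A. Proof of Theorem 1

Put $P(v)=v^\top\Gamma v$. This is defined for any finitely supported vector indexed by horizons.

**Lemma 1.** *Suppose that (6) holds for the reflection times involved and $\nu\ge11\sqrt\Lambda$. Then any two models satisfy*

$$\tfrac89P(x'-x)\le\|\Phi(x'-x)\|_N^2\le\tfrac{10}9P(x'-x).$$

**Proof.** Fix a trace and consider the spikes of both models. Put two spikes in the same *cluster* if their times differ by less than $\nu/2$. A spike is this close to no other spike of its own model, and to at most one spike of the other model. So clusters have one or two spikes, and spikes in different clusters are at least $\nu/2$ apart.

Clusters therefore do not interlace. When they are numbered in time order, clusters $m$ and $m'$ are at least $|m-m'|\nu/2$ apart.

Let $v_m$ be the contribution of cluster $m$ to this trace of $\Phi(x'-x)$. The trace contributes $\sum_m\|v_m\|^2$ to $NP(x'-x)$, and $\|\sum_mv_m\|^2$ to $N\|\Phi(x'-x)\|_N^2$. By (6), these differ by at most

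$$\sum_{m\ne m'}\frac{4\Lambda\|v_m\|\|v_{m'}\|}{\nu^2(m-m')^2}\le\frac{4\pi^2\Lambda}{3\nu^2}\sum_m\|v_m\|^2\le\frac19\sum_m\|v_m\|^2.$$

Average over the traces. □

**Lemma 2.** *Under the hypotheses of Lemma 1, let $Y=\Phi x+W$, where $x$ is a model on $H$. Suppose that $Z\ge0$ satisfies*

$$|\langle W,\Phi(x'-x)\rangle_N|\le Z\|\Phi(x'-x)\|_N \tag{12}$$

*for every model $x'$ on $H$. Then $\|\Phi(\hat x-x)\|_N^2\le8Z^2+\frac25\eta^2$.*

**Proof.** Define

$$R_k(z)=\|Y-\Phi z\|_N^2-\|\Phi(z-z_k)\|_N^2+\tfrac{10}9P(z-z_k).$$

If $z$ is a model, $\Gamma$ is diagonal on its support. Expanding gives

$$R_k(z)=\text{const}+\tfrac{10}9\sum_h\big[\Gamma(h,h)z(h)^2-2b(h)z(h)\big].$$

Steps 2 and 3 therefore minimize $R_k$ over all models on $H$. Applying Lemma 1 twice,

$$\|Y-\Phi z_{k+1}\|_N^2\le R_k(z_{k+1})\le R_k(x)\le\|W\|_N^2+\tfrac14\|\Phi(x-z_k)\|_N^2.$$

Put $e_k=\|\Phi(z_k-x)\|_N$. Expanding the left side and using (12), we get $e_{k+1}^2\le2Ze_{k+1}+e_k^2/4$. Since $2Ze_{k+1}\le 2Z^2+e_{k+1}^2/2$, this gives

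$$e_{k+1}^2\le4Z^2+e_k^2/2.$$

Taking $x'=0$ in (12) gives $e_0^2=\langle Y-W,\Phi x\rangle_N\le(\|Y\|_N+Z)e_0$. Hence

$$e_k^2\le8Z^2(1-2^{-k})+2^{-k}e_0^2\le8Z^2+2^{1-k}\|Y\|_N^2.$$

The stopping rule finishes the proof. □

**Upper bound.** For horizontal layers, (12) holds with $Z=\|N^{-1}\sum_iw_i\|$, and $EZ^2\le S_w^2/N$.

A cluster vector $v=ag_s-bg_t$ with $s\ne t$ has $\|v\|\ge\max(|a|d_s,|b|d_t)$. A cluster vector $v=ag_s$ located at a single time has $\|v\|\ge|a|d_s$. Summing over the clusters and using Lemmas 1 and 2,

$$\sum_td_t^2(\hat x[t]-x[t])^2\le2P(\hat x-x)\le\tfrac94\|\Phi(\hat x-x)\|_N^2\le18Z^2+\eta^2.$$

Taking expectations proves (7).

**Lower bound.** We use Le Cam's two-point method [21]. Let $s,\lambda$ attain (5). Put $e=(g_t-\lambda g_s)/d_t$ and $a=S_w/(\sqrt N d_t)$. Take $w_i=S_w\xi_ie$, with independent standard normal $\xi_i$.

Compare a spike of amplitude $a$ at $t$ with a spike of amplitude $a\lambda$ at $s$. The noise-free traces differ by $ad_te$, so the Kullback–Leibler divergence between the two data laws is $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

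The two values of $x[t]$ are $a$ and $0$, and $(\theta-a)^2+\theta^2\ge a^2/2$ for every $\theta$. Integrating against the minimum of the two densities shows that the two mean squared errors sum to at least $a^2/4$. One of them is at least $a^2/8$, which is (8). □

## Appendix B. Proof of Theorem 2

Set

$$A=3\cdot144^{2q},\qquad \nu_0=\max\{16\sqrt{B/\kappa},\ 2A+5\}.$$

Lemmas 1 and 2 apply by Proposition 1(b). In this appendix, $C$ denotes constants depending only on $q,B,\kappa$.

A trial horizon may cross many true horizons. The first lemma will show that such a horizon is far from all of them in at least half of the traces.

**Lemma 3.** *Let $h,h'\in\mathcal A$ and $f=h-h'$. If $\|f\|_\infty>A$, then*

$$\#\{i:|f(i)|<1\}\le\#\{i:1\le|f(i)|\le A+2\}.$$

**Proof.** We use the Brudnyi–Ganzburg inequality [22]. If $f$ is a polynomial of total degree at most $n$, $K$ is a planar convex body, and $U\subset K$ has positive area, then

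$$\sup_K|f|\le(8|K|/|U|)^n\sup_U|f|.$$

Let $U=\{\xi\in\Omega:|f(\xi)|\le3\}$ and $K(\xi,r)=\Omega\cap(\xi+[-r,r]^2)$. For each $\xi\in U$, continuity gives a radius $r_\xi>0$ with $\max_{K(\xi,r_\xi)}|f|=A$. The inequality with $n=2q$, followed by convexity of $\Omega$, gives

$$|U\cap K(\xi,3r_\xi)|\le\tfrac1{18}|K(\xi,3r_\xi)|\le\tfrac12|K(\xi,r_\xi)|.$$

By compactness and the Vitali covering lemma, we can choose finitely many disjoint open squares $\xi+(-r_\xi,r_\xi)^2$ whose triples cover $U$. Consequently

$$|U|\le\tfrac12\big|\{\xi\in\Omega:|f(\xi)|\le A\}\big|.$$

On each cell, $f$ differs from its central value by at most 2. So cells with $|f(i)|<1$ lie in $U$, and cells with $|f(i)|\le A+2$ cover the set on the right. Hence $\#\{|f(i)|<1\}\le\frac12\#\{|f(i)|\le A+2\}$, which is the claim. □

Given two models with horizons in $\mathcal A$, pair two layers when $\|h-h'\|_\infty\le A$. This pairing is one-to-one because $\nu>2A$. Let $\mathcal E^*(x',x)\ge\mathcal E(x',x)$ be the value of the expression in (9) for this pairing.

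**Lemma 4.** $M\mathcal E^*(x',x)\le C\|\Phi(x'-x)\|_N^2$.

**Proof.** First,

$$\|f\|_\infty^2\le\frac CN\sum_if(i)^2\qquad(f\in V). \tag{13}$$

To verify this in one variable, rescale the interval to $[-1,1]$. The mean square over $n$ cell midpoints is a positive definite form on polynomials of degree at most $\min(q,n-1)$. As $n\to\infty$, these forms converge to $\frac12\int f^2$ on the fixed space of degree at most $q$. So they dominate the squared supremum norm with a constant uniform in $n$. Applying this in each variable gives (13).

By Lemma 1, it suffices to bound $P(x'-x)$ from below. Two paired layers form a cluster in every trace, since $A<\nu/2$. By (3), its squared norm is at least

$$M\kappa\big[(c-c')^2+(c^2+c'^2)(h(i)-h'(i))^2/A^2\big].$$

Averaging over $i$ and using (13) accounts for the paired terms of $\mathcal E^*$.

Now let $(c,h)$ be unpaired, and let $h_m'$ be the horizons of the other model. Lemma 3 applies to each $h-h_m'$. Since $\nu\ge2A+5$, the sets $\{i:1\le|h(i)-h'_m(i)|\le A+2\}$ are disjoint, and on each of them $h(i)$ is at distance at least 1 from every spike of the other model. Summing Lemma 3 over $m$ shows that $h(i)$ has this distance in at least $N/2$ traces.

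In such a trace there are two possibilities. The spike may form a cluster alone, of squared norm at least $M\kappa c^2$. Otherwise it shares a cluster with an unpaired spike of amplitude $c'$, and (3) gives squared norm at least $M\kappa(c^2+c'^2)$. Thus each unpaired layer accounts for at least $M\kappa c^2/2$ of $P(x'-x)$, with nothing counted twice. □

**Lemma 5.** *Under the noise assumptions of Theorem 2(i), there is a random variable $Z$ such that (12) holds for all pairs of models with horizons in $\mathcal A$, and*

$$EZ^2\le CS_w^2\log(2+D)/N.$$

**Proof.** *Step 1: reduction to local suprema.* Let $\psi_0=1,\psi_1,\dots,\psi_{n-1}$ be the monomial basis of $V$, in coordinates that map $\Omega$ to $[-1,1]^2$. Then $n\le(q+1)^2$ and $|\psi_k|\le1$. The $\ell_1$ norm of the coefficients is equivalent to $\|\cdot\|_\infty$, with constants depending only on $q$.

Let $\mathcal L$ be the set of integer combinations of the $\psi_k$. For $p\in\mathcal L$, put $\mathcal A_p=\{h\in\mathcal A:\|h-p\|_\infty\le2A\}$. Let $\mathcal L_0$ be the finite set of $p$ for which $\mathcal A_p\ne\emptyset$. Define

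$$\zeta(h)=\frac1N\sum_i\langle w_i,u(h(i))\rangle,\qquad \zeta_k(h)=\frac1N\sum_i\psi_k(i)\langle w_i,u'(h(i))\rangle,$$

$$X_p=\sup_{h\in\mathcal A_p}\max\{|\zeta(h)|,|\zeta_0(h)|,\dots,|\zeta_{n-1}(h)|\}.$$

Call a subset of $\mathcal L_0$ *spaced* if any two of its members differ by at least 1 in every trace. Let $\Psi(W)$ be the maximum of $\sum_pX_p^2$ over spaced subsets.

Rounding the coefficients of a horizon $h$ gives $p\in\mathcal L_0$ with $\|h-p\|_\infty\le n/2\le A$. The rounded horizons of a model therefore form a spaced set. If $h'$ is paired with $h$, the segment between them lies in $\mathcal A_p$. Integrating the derivative of $\zeta$ along this segment gives

$$|c'\zeta(h')-c\zeta(h)|\le\big(|c'-c|+C|c|\,\|h'-h\|_\infty\big)X_p.$$

For an unpaired layer of either model, $|c\zeta(h)|\le|c|X_p$. The Cauchy–Schwarz inequality and Lemma 4 now give

$$|\langle W,\Phi(x'-x)\rangle_N|\le C\sqrt{M\mathcal E^*(x',x)\,\Psi(W)}\le C\sqrt{\Psi(W)}\,\|\Phi(x'-x)\|_N.$$

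So we may take $Z=C\sqrt{\Psi(W)}$.

*Step 2: symmetrization.* The function $\sqrt\Psi$ is a seminorm of $W$. Let $W'$ be an independent copy of $W$, and let $\varepsilon_i$ be independent uniform signs. By Jensen's inequality and symmetry,

$$E\Psi(W)\le E\Psi(W-W')=E\Psi\big((\varepsilon_i(w_i-w'_i))_i\big)\le4E\Psi\big((\varepsilon_iw_i)_i\big).$$

From now on we fix the $w_i$, and evaluate $\zeta,\zeta_k,X_p,\Psi$ at $(\varepsilon_iw_i)_i$.

*Step 3: local noise energies.* Put

$$F_i(t)=\max\{|\langle w_i,u^{(l)}(s)\rangle|:\ s\in I,\ |s-t|\le2A,\ 0\le l\le2\}.$$

Let the points $t_m$ be 1-separated and within $2A$ of $I$, and choose maximizers $(s_m,l_m)$. A unit interval contains at most $4A+2$ of the $s_m$. By (2), the Gram matrix of the vectors $u^{(l_m)}(s_m)$ has absolute row sums at most $C$. Its operator norm is then at most $C$, so

$$\sum_mF_i(t_m)^2\le C\|w_i\|^2.$$

Define $v_p=N^{-2}\sum_iF_i(p(i))^2$ and $R=N^{-2}\sum_i\|w_i\|^2$. We have shown that

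$$\sum_{p\in\mathcal P}v_p\le CR\qquad\text{for every spaced set }\mathcal P. \tag{14}$$

Each $p\in\mathcal L_0$ has oscillation at most $D+4A$. Its nonconstant coefficients can therefore be chosen in at most $J=(C(2+D))^n$ ways, where we take $C\ge1$. Polynomials with the same nonconstant coefficients form a spaced set. Thus

$$\sum_{p\in\mathcal L_0}v_p\le CJR. \tag{15}$$

*Step 4: the maximal inequality.* We use Dudley's inequality in its tail form [23, Theorem 8.1.6]. Suppose that a process has increments of sub-Gaussian norm at most $K$ times the distance. Then, with probability at least $1-2e^{-s^2}$, its oscillation is at most an absolute constant times

$$K\Big(\int_0^\infty\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon+s\cdot\mathrm{diam}\Big),$$

where $\mathcal N(\epsilon)$ is the covering number of the index set.

By Hoeffding's inequality, each of $\zeta,\zeta_k$ has values on $\mathcal A_p$ of sub-Gaussian norm at most $C\sqrt{v_p}$. By the mean value theorem, its increments have sub-Gaussian norm at most $C\sqrt{v_p}\|h-h'\|_\infty$. The set $\mathcal A_p$ has diameter at most $4A$ and covering numbers at most $(1+4A/\epsilon)^n$. Hence, for some $C_*=C_*(q)$,

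$$E_\varepsilon\exp\big(X_p^2/(C_*v_p)\big)\le2.$$

Indices with $v_p=0$ have $X_p=0$ and are omitted.

Apply the inequality $y\le\log J+e^y/J$ to $y=X_p^2/(C_*v_p)$, multiply by $C_*v_p$, and sum over a maximizing spaced set. By (14),

$$\Psi\le CR\log J+\frac{C_*}J\sum_{p\in\mathcal L_0}v_p\exp\big(X_p^2/(C_*v_p)\big).$$

By (15), $E_\varepsilon\Psi\le CR(1+\log J)\le CR\log(2+D)$. Finally, $ER\le S_w^2/N$. □

**Proof of (i).** Let $x^\circ$ attain $\delta$. Write $Y=\Phi x^\circ+(W+\Phi(x-x^\circ))$. The new noise satisfies (12) with constant $Z+\delta$. Lemma 2 and the triangle inequality give

$$\|\Phi(\hat x-x)\|_N^2\le C(Z^2+\delta^2+\eta^2).$$

Lemmas 4 and 5 yield (10).

If instead $x'$ is a least-squares fit to within $\eta^2$, comparing it with $x$ shows that $e=\|\Phi(x'-x)\|_N$ satisfies $e^2\le2Ze+\eta^2$. Hence $e^2\le4Z^2+2\eta^2$, and the same two lemmas apply.

**Proof of (ii).** *Reduction to testing.* Let $x'$ have $K$ layers, all of amplitude $c>0$. Suppose that every horizon of $x$ is at distance at least 2, in $\|\cdot\|_\infty$, from every horizon of $x'$. We claim that any finite list of layers $\tilde x$ satisfies

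$$\sqrt{\mathcal E(\tilde x,x)}+\sqrt{\mathcal E(\tilde x,x')}\ge c\sqrt K. \tag{16}$$

Let $a^2$ be the sum of the squared amplitudes of those layers of $\tilde x$ at distance less than 1 from some horizon of $x'$. These layers are at distance greater than 1 from all horizons of $x$. So $\mathcal E(\tilde x,x)\ge a^2$.

In any pairing with $x'$, let $\tilde c_m$ be the amplitude of the partner of layer $m$ if that partner is at distance less than 1, and zero otherwise. The pairing costs at least $\sum_m(c-\tilde c_m)^2$, and $\sum_m\tilde c_m^2\le a^2$. Thus $\sqrt{\mathcal E(\tilde x,x')}\ge c\sqrt K-a$, which proves (16).

Now suppose that (16) holds for every pair in a family of models, and that every test among them errs with probability at least $1/4$ under some member. The test that minimizes $\mathcal E(\tilde x,\cdot)$ errs only when the loss is at least $c^2K/4$. Every estimator therefore has risk at least $c^2K/16$ for some member.

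*Small moveout.* Compare the empty model with one horizontal layer at time $t$, of amplitude $c=S_w/(\sqrt N\|g_t\|)$. Take $w_i=S_w\xi_ig_t/\|g_t\|$. As in Appendix A, the total variation distance is at most $1/2$. The risk is therefore at least $c^2/16\ge S_w^2/(16BMN)$. This proves (11) for $D<128\nu$.

*Large moveout.* Let $D\ge128\nu$. Put $J=\lfloor(D/2\nu)^{1/3}\rfloor\ge4$, $K=J^3$ and $t_0=\min I$. For $0\le l<J$, let $x^l$ have amplitude $c$ on each of the horizons

$$h_{l,m}(\xi)=t_0+m\nu+4l(\xi_1-\tfrac12)/N_1,\qquad0\le m<K.$$

These horizons belong to $\mathcal A$, because $K\nu+4J\le2\nu J^3\le D\le\min(N_1,|I|)$. The difference of two horizons with different $l$ has oscillation at least 4, so (16) applies.

We construct Gaussian noise that hides all $J$ models at once. Put

$$\Pi(r)=\sum_{m=0}^{K-1}g_{t_0+m\nu+r},\qquad0\le r\le4J.$$

By (2), both $\|\Pi(r)\|^2$ and $\|\Pi'(r)\|^2$ are at most $5BMK$.

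Fix a trace $i$. Its signal under $x^l$ is $c\,\Pi(r_l)$, where $r_l=4l(i_1-\frac12)/N_1$. Let $\bar r_l\in[0,\nu)$ be the remainder of $r_l$ modulo $\nu$. By telescoping, $e_l=\Pi(r_l)-\Pi(\bar r_l)$ is a signed sum of at most $2J$ pulses. Hence $\|e_l\|^2\le4J^2BM$.

List the distinct remainders as $0=s_0<s_1<\cdots$. Let $U_i$ be the matrix whose columns are

$$\Pi(0),\qquad\frac{\Pi(s_k)-\Pi(s_{k-1})}{\sqrt{s_k-s_{k-1}}}\quad(k\ge1),\qquad e_0,\dots,e_{J-1}.$$

The squared norms of these columns sum to at most

$$5BMK(1+\nu)+4BMK\le6\nu BMK.$$

Moreover, $\Pi(r_l)=U_i\theta_{i,l}$ with $\|\theta_{i,l}\|^2\le\nu+2\le2\nu$. To obtain $\theta_{i,l}$, use the coefficient 1 on $\Pi(0)$ and on $e_l$, and the coefficient $\sqrt{s_k-s_{k-1}}$ for each $k\ge1$ with $s_k\le\bar r_l$.

Take $w_i=\lambda U_i\xi_i$, with independent standard Gaussian vectors $\xi_i$ and $\lambda^2=S_w^2/(6\nu BMK)$. Then $E\|w_i\|^2\le S_w^2$. Under $x^l$,

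$$y_i=\lambda U_i(\xi_i+c\theta_{i,l}/\lambda).$$

By data processing, the divergence of the data law from the law of pure noise is at most $Nc^2\nu/\lambda^2$. This equals $\frac14\log J$ if we choose

$$c^2K=\frac{S_w^2\log J}{24\nu^2BMN}.$$

Fano's inequality [21] states that if $J$ laws each have divergence at most $\Delta$ from a common law, then every test errs with probability at least $1-(\Delta+\log2)/\log J$ under one of them. Here that probability is at least $1/4$. The risk is thus at least $c^2K/16$. Since $\log J\ge c(\nu)\log(2+D)$, we obtain (11). □

## Appendix C. Admissible kernels and separation constant

We prove Proposition 1. For each $k$, one of $\rho(k/M-s)$ and $\rho(k/M-t)$ is at most $4\rho(s-t)$. Also, $\sum_k\rho(k/M-t)\le1+\pi M$. Therefore

$$\sum_k\rho(k/M-s)\rho(k/M-t)\le CM\rho(s-t). \tag{17}$$

**Proof of (a).** We have $\varphi_t(\tau)\ge\gamma_0/2$ for $|\tau|\le\gamma_0/(2C_1)$, so $\|g_t\|^2\ge cM$.

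Let $\mathcal S_r$ denote translation by a time $r\in M^{-1}\mathbb Z$. By (17), there is a constant $r_0>0$ such that $\langle g_t,\mathcal S_rg_t\rangle\le\frac12\|g_t\|^2$ for $|r|\ge r_0$. For these $r$ we have $\|g_t-\mathcal S_rg_t\|\ge\|g_t\|$. For any $r\ne0$, repeating the translation $\lceil r_0/|r|\rceil$ times and using the triangle inequality gives

$$\|g_t-\mathcal S_rg_t\|\ge c\sqrt M\min(1,|r|).$$

Reflection about $s\in\mathcal T$ is an isometry that fixes $g_s$ and maps $g_t$ to $\mathcal S_{2(s-t)}g_t$. Hence, for every $\lambda$,

$$2\|g_t-\lambda g_s\|\ge\|g_t-\mathcal S_{2(s-t)}g_t\|\ge c\sqrt M\min(1,|s-t|). \tag{18}$$

Distinct grid times differ by at least $1/M$, so $d_t^2\ge c/M$. It follows that every $v\in\operatorname{span}(g_s,g_t)$ can be written as $ag_s-bg_t$ with $|a|+|b|\le C\sqrt M\|v\|$. Now (17) gives (6) with $\Lambda=CM^2$.

**Proof of (b).** Let $v=ag_s-bg_t$ with $s\le t$. If $t-s\le1$, write

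$$M^{-1/2}v=(a-b)u(s)-b\int_s^tu'(r)\,dr.$$

Otherwise keep $M^{-1/2}v=au(s)-bu(t)$. In both cases $M^{-1/2}v$ is a superposition of values of $u$ and $u'$ on $[s,t]$. By (3), its total absolute weight is at most $\sqrt2\mu\le\sqrt{2/(\kappa M)}\,\|v\|$. Then (2) gives (6) with $\Lambda=2B/\kappa$.

The bound $d_t^2\ge\kappa/M$ follows from (3). For a grid neighbor $s$ of $t$, (2) gives $d_t^2\le\|g_t-g_s\|^2\le B/M$.

**Proof of (c).** We first give a sufficient condition. Let $g_t[k]=f(k/M,t)$ with $f\in C^2$, and write $f_t=f(\cdot,t)$. Suppose that

$$|\partial_\tau^k\partial_t^lf(\tau,t)|\le C\rho(\tau-t)\qquad(k+l\le2), \tag{19}$$

$$\|f_t\|_{L^2}\ge c,\qquad \|f_t-\lambda f_s\|_{L^2}\ge c\min(1,|s-t|)\qquad(\lambda\in\mathbb R). \tag{20}$$

Dominated convergence shows that $u$ is $C^2$, and (17) gives (2).

For (3), let $F=af_s-bf_t$. By (19), $\|f_s-f_t\|_{H^1}\le C\min(1,|s-t|)$, so $\|F\|_{H^1}\le C\mu$. By (20),

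$$c\max(|a|,|b|)\min(1,|s-t|)\le\|F\|_{L^2},\qquad c|a-b|\le\|F\|_{L^2}+C|b|\min(1,|s-t|).$$

Together these give $\|F\|_{L^2}\ge c'\mu$. Finally,

$$\Big|\frac1M\sum_kF(k/M)^2-\int F^2\Big|\le\frac2M\int|FF'|\le\frac{C\mu^2}M.$$

So (3) holds for $M\ge M_0$. It remains to check (19) and (20) for the two families.

*Time-invariant pulses.* For $f(\tau,t)=\varphi(\tau-t)$, (19) is the hypothesis. The reflection argument leading to (18), carried out in $L^2(\mathbb R)$, gives (20).

*Q-model pulses.* Put $\alpha=1-\gamma$. We have $\gamma\le1/(\pi Q)<1/3$, so $t\gamma\le T$ and $t/Q\le T$. The exponential in (4) equals $e^{j\omega(\tau-t)}e^{-\chi(\omega)}$, where

$$\chi(\omega)=t\big[j(\omega^\alpha-\omega)+\omega^\alpha/(2Q)\big],\qquad\operatorname{Re}\chi\ge0.$$

Since $|\alpha\omega^{-\gamma}-1|\le\gamma(1+|\log\omega|)\max(1,\omega^{-1/3})$, we obtain

$$|\chi'(\omega)|\le C(\omega^{-1/2}+\omega^{1/2}),\qquad|\chi''(\omega)|\le C(1+\omega^{-4/3}),$$

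with $C$ depending only on $T$.

The derivative in (19) is the real part of a uniformly bounded multiple of

$$\int_0^\infty m(\omega)e^{j\omega(\tau-t)}d\omega,\qquad m(\omega)=\omega^{2+k+l\alpha}e^{-\omega^2-\chi(\omega)}.$$

Near zero, $m=O(\omega^2)$, $m'=O(\omega)$ and $m''=O(1)$. All three have Gaussian decay at infinity. These bounds are uniform in $Q$ and $t$. Estimating the integral directly, and again after two integrations by parts, proves (19).

For $\omega>0$, the Fourier transform $\hat f_t(\omega)$ has phase $-t\omega^\alpha$. Thus, for real $\lambda$,

$$|\hat f_t(\omega)-\lambda\hat f_s(\omega)|\ge|\hat f_t(\omega)|\,\big|\sin\big((t-s)\omega^\alpha\big)\big|.$$

Restrict to $\xi=\omega^\alpha\in[1,2]$. There $\omega\in[1,3]$, $d\omega\ge d\xi$ and $|\hat f_t(\omega)|\ge ce^{-T}$. Plancherel's theorem and the bound $\int_1^2\sin^2(r\xi)\,d\xi\ge c\min(1,r^2)$ give (20). □

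## References

[1] D. Pereg, I. Cohen, A.A. Vassiliou, Three-dimensional sparse seismic deconvolution based on earth Q model, Signal Process. 154 (2019).

[2] E.J. Candès, C. Fernandez-Granda, Towards a mathematical theory of super-resolution, Commun. Pure Appl. Math. 67 (2014) 906–956.

[3] T. Bendory, S. Dekel, A. Feuer, Robust recovery of stream of pulses using convex optimization, J. Math. Anal. Appl. 442 (2016) 511–536.

[4] D. Pereg, I. Cohen, Seismic signal recovery based on earth Q model, Signal Process. 137 (2017) 373–386.

[5] B. Bernstein, C. Fernandez-Granda, Deconvolution of point sources: a sampling theorem and robustness guarantees, arXiv:1707.00808.

[6] C. Poon, N. Keriven, G. Peyré, The geometry of off-the-grid compressed sensing, Found. Comput. Math. 23 (2023).

[7] V. Duval, G. Peyré, Exact support recovery for sparse spikes deconvolution, Found. Comput. Math. 15 (2015) 1315–1355.

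[8] D. Batenkov, L. Demanet, G. Goldman, Y. Yomdin, Conditioning of partial nonuniform Fourier matrices with clustered nodes, SIAM J. Matrix Anal. Appl. 41 (2020).

[9] N. Diab, D. Batenkov, Spectra of multivariate Vandermonde matrices and min-max error bounds for the high-dimensional super-resolution problem, arXiv:2610.24670.

[10] A. Fannjiang, W. Li, Multidimensional Gradient-MUSIC: a global nonconvex optimization framework for optimal resolution, arXiv:2603.27379.

[11] M. Kalra, M. Ferreira Da Costa, K. Lee, Characterization of the basin of convexity for multi-snapshot spike deconvolution via variable projection, arXiv:2607.09593.

[12] C. Butucea, J.-F. Delmas, A. Dutfoy, C. Hardy, Simultaneous off-the-grid learning of mixtures issued from a continuous dictionary, arXiv:2210.16311.

[13] D. Pereg, I. Cohen, A.A. Vassiliou, Convolutional sparse coding fast approximation with application to seismic reflectivity estimation, arXiv:2106.15296.

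[14] D. Trad, T. Ulrych, M. Sacchi, Latest views of the sparse Radon transform, Geophysics 68 (2003) 386–399.

[15] G.S. Alberti, H. Ammari, F. Romero, T. Wintz, Dynamic spike super-resolution and applications to ultrafast ultrasound imaging, arXiv:1803.03251.

[16] P. Liu, H. Ammari, Dynamic super-resolution in particle tracking problems, arXiv:2204.04092.

[17] T. Blumensath, Sampling and reconstructing signals from a union of linear subspaces, arXiv:0911.3514.

[18] D. Batenkov, B. Diederichs, G. Goldman, Y. Yomdin, The spectral properties of Vandermonde matrices with clustered nodes, Linear Algebra Appl. 609 (2021).

[19] C. Hegde, M.F. Duarte, V. Cevher, Compressive sensing recovery of spike trains using a structured sparsity model, in: Proc. SPARS, 2009.

[20] A. Heimer, I. Cohen, Multichannel blind seismic deconvolution using dynamic programming, Signal Process. 88 (2008) 1839–1851.

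[21] A.B. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.

[22] Yu.A. Brudnyi, M.I. Ganzburg, On an extremal problem for polynomials in n variables, Math. USSR-Izv. 7 (1973) 345–356.

[23] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.
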